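# THE UNDAMPED ACTIVE-SET-NEWTON SOLVER FOR AMERICAN PUTS WITH POSITIVE INTEREST: A LOWER BOUND AND A CYCLING EXAMPLE

Claude

*Autonomous unpublished manuscript*

**Abstract.** The active-set-Newton solver of Hintermüller and Tber for recovering a local volatility from American put prices is studied under mesh refinement. The interest rate is positive, the bounds on the volatility are inactive, and full steps are taken without barrier terms. The price is shown to be twice Fréchet differentiable in the volatility, and the Hessian of the least-squares functional contains an exercise-boundary term which the solver omits. At a stationary point where this term is nonzero and the remaining part is coercive, there is no mesh-independent superlinear convergence. From an open cone of starting points, the iterates are either repelled or need a number of steps at least logarithmic in the discretization accuracy. Moreover, for suitable data, with a large residual near the exercise boundary, the solver reproduces any prescribed continuous interval map to any accuracy. This yields a problem with a unique, nondegenerate minimizer on which the solver oscillates forever on every sufficiently fine mesh, from starting points that tend to the minimizer.

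**Key words.** American options, inverse problem, MPECs, exercise boundary, active-set-Newton solver, mesh dependence

**AMS subject classifications.** 35R35, 35R30, 49M15, 90C33, 65K15

## 1. Introduction

The holder of an American put may sell an asset for the strike $K$ at any time up to maturity. Let $x$ be the asset price, $t$ the time to maturity, $r$ the interest rate, and $\sigma(t,x)$ the local volatility. With $u=\sigma^2x^2/2$ and $P_0=(K-x)^+$, the price $P$ satisfies

$$\min\{L_uP,\;P-P_0\}=0,\qquad L_u=\partial_t-u\,\partial_{xx}-rx\,\partial_x+r.$$

For $r>0$, exercise is optimal to the left of a curve $x=s(t)$ which depends on $u$. Fitting $u$ to observed prices is a mathematical program with equilibrium constraints (MPEC); see [1, 2, 10].

Hintermüller and Tber [10] derived a C-stationarity system for this problem. They solved its discretization by an active-set-Newton method with feasibility restoration, introduced for elliptic problems in [9]. Each iteration prices the option, freezes the active set, and takes a Newton step for the remaining equations. On a fixed mesh, near a nondegenerate and strictly complementary discrete solution, the active set does not change, and the barrier-free iteration converges quadratically. In view of the mesh-independence principles for Newton and semismooth Newton methods [3, 11], one might hope to add to [10] a local convergence theorem that is uniform in the mesh. The setting looks favorable, because the continuous put problem with $r>0$ is always strictly complementary.

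We show that no such theorem holds. We take $r>0$, since for $r=0$, the case written out in [10] for simplicity, there is no exercise boundary. We use the distributed and terminal observations of [10]. We treat solutions at which the bounds on $u$ are inactive, so we omit the barrier terms and take full steps. There are three results.

1. The reduced objective $j$ is twice Fréchet differentiable, with $j''=H+B$. Here $H$ is the Hessian for a frozen exercise region and $B$ is an explicit integral over the exercise boundary (Theorem 3.3 and (3.7)).
2. Near a stationary point where $H$ is coercive, one step multiplies the error by $-H^{-1}B$, up to higher-order and discretization errors. If $B\ne0$, the iterates from an open cone are either repelled or approach the solution only linearly down to the discretization accuracy (Theorem 5.1 and Corollary 5.2).
3. For suitable data the iteration follows any prescribed interval map (Theorem 6.2). In particular, it can oscillate forever inside a ball on which $j$ is strongly convex and which contains the unique minimizer (Theorem 6.3).

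The closest sensitivity results are due to Achdou [1], who studied the dependence of the price and the exercise boundary on $u$ and the first derivative of the cost. Directional differentiability for general parabolic obstacle problems is proved in [6]. For elliptic problems, stability of the free boundary goes back to [17], and second-order conditions for obstacle control are studied in [7]. We are not aware of an earlier second-order result for the put with time-dependent volatility that includes the singularity at expiry. Convexity of the price and continuity of its time derivative are known in related settings [8, 5]; we prove the uniform versions needed here. The use of the Legendre transform at a free boundary is from [13].

On the algorithmic side, Papadopoulos and Hintermüller [16] recently analyzed the mesh dependence of the primal-dual active set strategy for the obstacle problem itself. In [10] that strategy is the inner solver, used for feasibility restoration. We solve the inner problem exactly, and the obstruction found here belongs to the outer iteration.

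Section 2 collects estimates for the forward model, and section 3 computes the Hessian. Section 4 introduces the discrete solver. The lower bound is proved in section 5, and the examples are constructed in section 6. Section 7 discusses the scope of the results.

## 2. Forward model

Let $r>0$, $0<\underline x<K<\bar x$, $\Omega=(\underline x,\bar x)$, and $Q=(0,T)\times\Omega$. We use the spaces

$$\mathcal U=H^1(0,T;H^2(\Omega)),\qquad V=L^2(0,T;H^1_0(\Omega)),\qquad \mathcal H=L^2(Q)\times L^2(\Omega),$$

and $W(0,T)=\{w\in V:w_t\in V^*\}$. The observation operator is $\mathcal Ow=(w,w(T))\in\mathcal H$. The space $\mathcal U$ may carry any equivalent inner product and is identified with its dual. It embeds compactly in $\mathcal W=C([0,T];C^1(\bar\Omega))$. Unlabeled norms of volatilities and of observations are those of $\mathcal U$ and $\mathcal H$. Integration by parts gives

$$\|h\,w_{xx}\|_{V^*}\le C\|h\|_{\mathcal W}\|w_x\|_{L^2(Q)}.\tag{2.1}$$

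The state $y=P-P_0\in W(0,T)$ is the unique solution of

$$L_uy=f(u)+\xi,\qquad y\ge0,\quad\xi\ge0,\quad\xi y=0,\qquad y(0)=0,\tag{2.2}$$

where $f(u)=u\,\delta_{x=K}-rK1_{\{x<K\}}$. The spatial part of $L_u$ has the bilinear form

$$a(u;w,\phi)=\int_Q\big(uw_x\phi_x+(u_x-rx)w_x\phi+rw\phi\big).$$

It satisfies Gårding's inequality, so we do without the exponential weight in time used in [10]. As in that paper, $\underline x$ lies in the exercise region. More precisely, we assume the following throughout.

**(A)** $U_0$ is an open ball in $\mathcal U$. There are $\underline u>0$ and $x_1\in(\underline x,K)$ such that every $u\in U_0$ satisfies $u\ge\underline u$ and has $y=0$ on $[0,T]\times[\underline x,x_1]$.

For example, (A) holds for a small ball about $\sigma^2x^2/2$, with $\sigma$ constant, if $\underline x<2rK/(2r+\sigma^2)$. Indeed, the perpetual put with a slightly larger volatility is convex and hence a supersolution. The positive constants $c,C$ below are uniform over $U_0$.

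We use the Itô–Krylov formula [14], interior Schauder estimates, and three further standard results.

**(T1)** For uniformly parabolic divergence-form operators with bounded coefficients, such as $L_u$, the fundamental solution has upper and lower Gaussian bounds on bounded time intervals. The lower bound also holds for the Dirichlet Green function of an interval, at a fixed distance from the endpoints [4].

**(T2)** Let $w\ge0$ be a bounded weak solution of $L_uw\le g(t)$, with $g\ge0$, in $Q_\rho=(t'-\rho^2,t')\times(x'-M\rho,x'+M\rho)$. If $w$ vanishes on a fixed fraction of each time slice, then $\sup_{Q_{\rho/2}}w\le(1-c)\sup_{Q_\rho}w+\int_{t'-\rho^2}^{t'}g$. This follows from the weak Harnack inequality [15, Chap. VI].

**(T3)** Let $Z$ be a continuous strong solution of $Z_t-a_1Z_{qq}+a_2Z_q+rZ=g$ on $(t_0,T)\times(0,q_0)$ with $Z(t,0)=0$. Suppose that $a_1,1/a_1,a_2$ are bounded and that $a_1>0$ is uniformly continuous. Then

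$$\|Z_q\|_{C^{1/8}([2t_0,T]\times[0,q_0/2])}\le C(\|Z\|_{L^4}+\|g\|_{L^4}).$$

The constant depends only on the rectangle, the bounds, and the modulus of continuity. This is the local $W^{2,1}_4$ estimate [15, Chap. VII] combined with Sobolev embedding.

We set

$$Y_0=(x-K)^+,\qquad Y=y+Y_0=P-(K-x),\qquad\Gamma=Y_{xx},$$

and add a subscript $u$ when needed.

**LEMMA 2.1.** *For $u\in U_0$ the function $Y$ is convex in $x$, with $0\le Y_x\le1$. There is a continuous function $s$, with $s(0)=K$ and $s(t)<K$ for $t>0$, such that*

$$\mathcal C:=\{Y>0\}=\{x>s(t)\},\qquad L_uY=-rK1_{\mathcal C}.$$

*Thus $\xi=rK$ on $\mathcal E:=\{x\le s(t)\}$. Moreover:*

(i) *$\Gamma+|Y_t|\le Ct^{-1/2}$, $\Gamma>0$ in $\mathcal C\cap Q$, and $\Gamma\ge c$ in $\mathcal C\cap\{x\le K\}$.*

(ii) *$K-s(t)\le Ct^{1/4}$, and $s(t)-s(t')\le C\sqrt{t-t'}$ for $t'<t$.*

(iii) *For each $t_0>0$ there is $q_0>0$ with $Y_x(t,K)\ge q_0$ for $t\ge t_0$. On $\mathcal C\cap\{t\ge t_0,\ x\le K\}$, $\Gamma$ has a modulus of continuity independent of $u$, and its boundary value is*

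$$\gamma(t):=\Gamma(t,s(t)+)=rK/u(t,s(t)).$$

*Proof.* Extend $u$ constantly in $x$, and $Y$ by zero, to $0\le x\le\underline x$. By (A), the extension solves the obstacle problem on $(0,\bar x)$. Mollify $u$ and $Y_0$ at scale $\delta$ and consider

$$L_uY+rK\chi(Y)=0,\qquad Y(t,0)=0,\quad Y(t,\bar x)=\bar x-K.$$

Here $\chi$ is smooth, concave and nondecreasing, with $\chi(0)=0$ and $\chi=1$ on $[\delta,\infty)$. All compatibility conditions hold, so the solution is smooth. By comparison, $Y\ge(x-K)^+$. Differentiating twice gives

$$\Gamma_t-(u\Gamma)_{xx}-rx\Gamma_x+(rK\chi'-r)\Gamma=-rK\chi''Y_x^2\ge0.$$

We have $\Gamma=0$ at $x=0$ and $u\Gamma=r\bar x(1-Y_x)\ge0$ at $\bar x$. Hence $\Gamma\ge0$ and $0\le Y_x\le1$.

Put $D=Y_t-rxY_x+rY=u\Gamma-rK\chi(Y)$. Applying $\partial_t-rx\partial_x+r$ to the equation yields

$$L_uD+rK\chi'D=b\,u\Gamma-r^2K(\chi-Y\chi'),\qquad b=\frac{u_t-rxu_x}{u}+2r.\tag{2.3}$$

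Here $0\le\chi-Y\chi'\le1$, and $\bar b(t)=\|b(t)\|_\infty$ is bounded in $L^2(0,T)$.

By (2.3) and Kato's inequality, $e^{-\int_0^t(\bar b+r)}(rK+D^+)$ is a subsolution for $L_u$. Its initial values are bounded in $L^1$ and its lateral values are bounded. So (T1) gives $-rK\le D\le Ct^{-1/2}$.

Likewise $e^{\int_0^t\bar b}(rK+\min(D,0))$ is a nonnegative supersolution, because $0\le u\Gamma\le rK+D$. Initially it equals $rK$ on $(0,K-\delta)$. As $\delta\to0$, (T1) bounds it below by $c$ on $(0,T]\times[\underline x,K]$, and by a positive constant on each compact subset of $Q$.

These bounds allow us to let $\delta\to0$. The limit solves the obstacle problem and so equals $Y$. On $\{Y=0\}$ we have $L_uY=0$ almost everywhere, while $rK+D=u\Gamma$ on $\mathcal C$. This proves the equation for $Y$, assertion (i), and $Y_t\ge-C$.

By (i), $Y(t,x)\ge c((x-s(t))^+)^2$ for $x\le K$. Evaluating this at $(t',s(t))$ and at $(t,s(t'))$ gives, for $t'<t$,

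$$\big((s(t)-s(t'))^+\big)^2\le C(t-t'),\qquad\big((s(t')-s(t))^+\big)^2\le C(\sqrt t-\sqrt{t'}).$$

This proves (ii) and the continuity of $s$. It also shows that $s$ is $\frac12$-Hölder continuous away from $t=0$.

The price $P$ is a nonnegative supersolution with initial value $P_0$. Hence $KY_x(t,K)\ge Y(t,K)=P(t,K)\ge c(t_0)$ for $t\ge t_0$. In particular, $s(t)<K$.

Finally, the approximations of $D$ converge locally uniformly in $\mathcal C$. They tend to zero in $L^1(\mathcal E)$, since those of $u\Gamma$ and $\chi(Y)$ are nonnegative and tend weakly to zero there. By (2.3) and Caccioppoli's inequality, the limit $|D|$ is a bounded weak solution of $L_u|D|\le g(t)$ for $t>t_0/2$, with $g$ bounded in $L^2$. It vanishes on $\mathcal E$. The Hölder continuity of $s$ allows us to iterate (T2) at each boundary point. This gives

$$|u\Gamma-rK|\le C(t_0)(x-s(t))^\alpha\quad\text{in }\mathcal C\cap\{t\ge t_0\}$$

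for some $\alpha=\alpha(t_0)>0$. Together with interior Schauder estimates, this proves (iii). $\square$

Since $\int_\Omega\Gamma\,dx\le1$, we also have $\|\Gamma(t)\|_{L^2(\Omega)}^2\le Ct^{-1/2}$.

We next freeze the exercise region. For $(t,x)\in\mathcal C_u$ let

$$dX_\theta=rX_\theta\,d\theta+\sqrt{2u(t-\theta,X_\theta)}\,dW_\theta,\qquad X_0=x,$$

with the coefficients extended boundedly outside $\Omega$. Let $\tau\le t$ be the first time at which $(t-\theta,X_\theta)$ reaches the exercise boundary, the line $x=\bar x$, or the line $t=0$. Define

$$G_ug=\mathbb E\int_0^\tau e^{-r\theta}g(t-\theta,X_\theta)\,d\theta,\qquad \Pi_u\varphi=\mathbb E\big[e^{-r\tau}\varphi(t-\tau);\ \tau<t,\ X_\tau=s(t-\tau)\big],$$

and set both functions equal to zero on $\mathcal E_u$. For $t\ge t_0$ and $0\le q\le q_0$, let $x_u(t,q)\in[s(t),K]$ be the solution of $Y_x(t,x)=q$.

**LEMMA 2.2.** *Let $g\in L^2(Q)$ with $|g|\le c_gt^{-1/2}$.*

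(i) *We have $|G_ug|\le2c_g\sqrt t$, $L_uG_ug=g$ in $\mathcal C_u$, and $\|G_ug\|_V+\|\mathcal OG_ug\|\le C\|g\|_{V^*}$. Hence $G_u$ and $\mathcal OG_u$ extend to $V^*$.*

(ii) *$G_u1_{\{0<x-s(t)\le\rho\}}\le C\rho^2$ for all $\rho>0$.*

(iii) *As $x\downarrow s(t)$, $\tau\to0$ in probability, and the exit is through the exercise boundary with probability tending to one. Both limits are uniform in $u$ and $t\ge t_0$. The function $Z(t,q)=G_ug(t,x_u(t,q))$ satisfies the estimate in* (T3), *uniformly in $u$.*

*Proof.* The pointwise bound in (i) is immediate. For the other claims, exhaust $\mathcal C_u$ by domains $\{x>s_n(t)\}$ with smooth $s_n\downarrow s$. Use the usual energy estimate on each of them and pass to the limit.

For (ii), start in the strip with $t>\rho^2$. Lemma 2.1(ii) gives $s(t-\rho^2)\ge x-C\rho$, so $\mathbb P(\tau\le\rho^2)\ge c$ by (T1). This bound is trivial if $t\le\rho^2$. By the strong Markov property, the supremum $M\le T$ of the expected time spent in the strip satisfies $M\le\rho^2+(1-c)M$.

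For (iii), differentiate the equation for $Y$ in $\mathcal C_u$; this is permitted because $u_x$ is Hölder continuous. The process $Y_x(t-\theta,X_\theta)$ then has drift $-u_x\Gamma$ and diffusion coefficient $\sqrt{2u}\,\Gamma$. Near the exercise boundary and away from $t=0$, both are bounded and the latter is bounded below. This gives the two limits and shows that $Z$ vanishes continuously at $q=0$. By the chain rule,

$$Z_t-u\Gamma^2Z_{qq}+u_x\Gamma Z_q+rZ=g.$$

Lemma 2.1 shows that (T3) applies. $\square$

## 3. Sensitivity and least-squares formulation

Let $u,v\in U_0$ and $w=Y_v-Y_u$. Then

$$L_uw=(v-u)\Gamma_v+rK(1_{\mathcal E_v}-1_{\mathcal E_u}).\tag{3.1}$$

The product of the last term with $w$ is nonpositive, so $\|w\|_V\le C\|v-u\|_\infty$. The Itô–Krylov formula gives

$$w=G_u((v-u)\Gamma_v)+N,\qquad N=Y_v1_{\mathcal E_u}+\Pi_u\big(Y_v(\cdot,s_u(\cdot))\big)+rK\,G_u1_{\mathcal E_v}\ge0.\tag{3.2}$$

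Exchanging the roles of $u$ and $v$, we deduce $|w|\le C\sqrt t\,\|v-u\|_\infty$.

**LEMMA 3.1.** *We have $|s_v(t)-s_u(t)|\le Ct^{1/4}\|v-u\|_\infty$ and $0\le N\le C\|v-u\|_\infty^2$.*

*Proof.* For the first estimate we may assume that $\varepsilon=\|v-u\|_\infty$ is small, by subdividing the segment from $u$ to $v$. Fix $t_1\in(0,T]$ and put $\rho=\frac13(\bar x-K)(t_1/T)^{1/4}$. For $t\le t_1$ and $x\le K+\rho$ define

$$g=\varepsilon Ae^{M't}\sinh\big(M(K+2\rho-x)\big),\qquad\tilde Y(t,x)=Y_u(t,x+g).$$

With the derivatives of $Y_u$ evaluated at $(t,x+g)$,

$$L_v\tilde Y+rK\ge\big[u(t,x+g)-v(t,x)(1+g_x)^2\big]\Gamma_u+\big[g_t-vg_{xx}-rxg_x+rg\big]\partial_xY_u.$$

We have $g_{xx}=M^2g$ and $-g_x\ge\max(Mg,\varepsilon AM)$. Also $|g_x|\le\frac12$ for small $\varepsilon$. Thus the first bracket is at least $\underline u|g_x|-\|u_x\|_\infty g-\varepsilon$, which is nonnegative for large $M$ and $A$. The second bracket is nonnegative if $M'\ge M^2\sup v$.

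By convexity and Lemma 2.1(ii),

$$\partial_xY_u(t,K+\rho)\ge\frac{\rho}{K+\rho-s_u(t)}\ge c.$$

Hence on $x=K+\rho$ we have $\tilde Y-Y_u\ge c\varepsilon AM\rho\ge w$, provided $A$ is large, independently of $t_1$. On the rest of the parabolic boundary, $\tilde Y\ge Y_u=Y_v$. The comparison principle gives $Y_v\le\tilde Y$. Consequently,

$$s_u(t_1)-s_v(t_1)\le g(t_1,s_v(t_1))\le C\varepsilon t_1^{1/4}.$$

The opposite bound follows by symmetry.

On $\mathcal E_u$ we now have $Y_v\le Ct^{-1/2}(s_u-s_v)^2\le C\|v-u\|_\infty^2$. Lemma 2.2(ii) bounds the last term of $N$. $\square$

We write

$$S(u)=\mathcal Oy(u),\qquad z_u[h]=G_u(h\Gamma_u),\qquad\dot s_u[h](t)=-\lim_{x\downarrow s(t)}\frac{z_u[h](t,x)}{Y_x(t,x)}.$$

The limit exists by Lemma 2.2(iii). That lemma also gives, for $t\ge t_0$,

$$\big|z_u[h]+\dot s_u[h]\,Y_x\big|\le C(t_0)\|h\|_\infty\big((x-s(t))^+\big)^{9/8},\qquad\|\dot s_u[h]\|_{C^{1/8}[t_0,T]}\le C(t_0)\|h\|_\infty.\tag{3.3}$$

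In the next two proofs $v=u+\varepsilon h_\varepsilon$, where $\varepsilon\downarrow0$ along a sequence and $h_\varepsilon\rightharpoonup h$ in $\mathcal U$. Then $h_\varepsilon\to h$ in $\mathcal W$. By compactness, the expansions that we prove along all such sequences are uniform on bounded sets of directions.

**PROPOSITION 3.2.** (i) *For $u,u+h\in U_0$,*

$$\|S(u+h)-S(u)-\mathcal Oz_u[h]\|\le C\|h\|^2.\tag{3.4}$$

*In particular, $S'(u)=\mathcal Oz_u$ is locally Lipschitz continuous in $u$.*

(ii) *For $t_0>0$ the map $u\mapsto s_u\in C[t_0,T]$ is continuously Fréchet differentiable with derivative $\dot s_u$. Moreover, $|\dot s_u[h]|\le C\|h\|_\infty$ on $(0,T]$.*

(iii) *Let $z=z_u[h]$. Suppose that $u_n\to u$ in $\mathcal W$, $z_n\rightharpoonup z$ in $V$, $\mathcal Oz_n\to\mathcal Oz$, and*

$$\limsup_n\Big(\tfrac12\|z_n(T)\|_{L^2(\Omega)}^2+a(u_n;z_n,z_n)\Big)\le(h\Gamma_u,z)_{L^2(Q)}.$$

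*Then $z_n\to z$ in $V$.*

*Proof.* (i) By (3.2),

$$w-z_u[v-u]=G_u((v-u)w_{xx})+N.\tag{3.5}$$

Now use (2.1), Lemma 2.2(i), and Lemma 3.1.

(ii) The Legendre transform $\hat Y_u(t,q)=\max_x(qx-Y_u(t,x))$ satisfies

$$\hat Y_u(t,0)=0,\qquad\partial_q\hat Y_u=x_u,\qquad\partial_{qq}\hat Y_u=1/\Gamma_u,\qquad\partial_t\hat Y_u+r\hat Y_u=rK-u\Gamma_u.$$

Here $u$ and $\Gamma_u$ are evaluated at $(t,x_u)$. Therefore $\hat w=(\hat Y_v-\hat Y_u)/\varepsilon$ solves

$$\hat w_t-u\Gamma_u\Gamma_v\,\hat w_{qq}+a_2\hat w_q+r\hat w=-h_\varepsilon\Gamma_v,\qquad|a_2|\le\|u_x\|_\infty\Gamma_v,$$

with $h_\varepsilon$ and $\Gamma_v$ evaluated at $(t,x_v)$. The definition of the transform gives

$$-w(t,x_u)\le\varepsilon\hat w\le-w(t,x_v).$$

So $\hat w$ is bounded, and (T3) bounds $\hat w_q$ in $C^{1/8}$. By (i) and interior estimates, $w/\varepsilon\to z_u[h]$ locally uniformly in $\mathcal C_u$. Hence $\hat w\to-z_u[h](t,x_u)$, and the $q$-derivatives converge uniformly. At $q=0$ this reads $(s_v-s_u)/\varepsilon\to\dot s_u[h]$. Lemma 3.1 gives the bound on $(0,T]$.

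For continuity, let $u_n\to u$ and $h_n\rightharpoonup h$. By (3.3), the functions $\dot s_{u_n}[h_n]$ are precompact in $C[t_0,T]$. By (i), any limit satisfies the first inequality of (3.3) with $z_u[h]$. It therefore equals $\dot s_u[h]$.

(iii) By Lemma 3.1, the last term in (3.1), divided by $\varepsilon$, is bounded in $L^\infty(0,T;L^1(\Omega))\subset V^*$. Thus $w/\varepsilon\rightharpoonup z$ in $W(0,T)$. The pairing of that quotient with $z$ is $O(\sqrt\varepsilon)$, because $z\in V$ vanishes on $\mathcal E_u$. In the limit we obtain

$$\tfrac12\|z(T)\|_{L^2(\Omega)}^2+a(u;z,z)=(h\Gamma_u,z)_{L^2(Q)}.$$

The terminal and lower-order terms for $z_n$ converge. Hence $\limsup\int_Qu(\partial_xz_n)^2\le\int_Quz_x^2$, which proves strong convergence. $\square$

We come to the main result of this section.

**THEOREM 3.3.** *Under* (A), *the map $S:U_0\to\mathcal H$ is twice Fréchet differentiable, $S''$ is bounded, and*

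$$S''(u)[h,k]=\mathcal OG_u\big(h\,z_u[k]_{xx}+k\,z_u[h]_{xx}\big)+\mathcal O\Pi_u\big(\gamma_u\,\dot s_u[h]\,\dot s_u[k]\big).\tag{3.6}$$

*Proof.* Write $z=z_u[h]$ and $\dot s=\dot s_u[h]$. Testing (3.1) with $w$ shows that Proposition 3.2(iii) applies to $w/\varepsilon$. So $w/\varepsilon\to z$ in $V$, and the first term in (3.5) satisfies

$$\varepsilon^{-2}\mathcal OG_u((v-u)w_{xx})\to\mathcal OG_u(hz_{xx}).$$

To treat $N$, choose $\Lambda$ with $|s_v-s_u|<\Lambda\varepsilon$. We have $h_\varepsilon\Gamma_v\to h\Gamma_u$ pointwise in $\mathcal C_u$, with the bound $Ct^{-1/2}$. We apply Lemma 2.2(iii) to the difference, and use Lemma 2.1(iii) and Proposition 3.2(ii). On the curve $x=s_u(t)+\Lambda\varepsilon$, locally uniformly in $t>0$, this gives

$$\frac{Y_u}{\varepsilon^2}\to\frac\gamma2\Lambda^2,\qquad\frac{Y_v}{\varepsilon^2}\to\frac\gamma2(\Lambda-\dot s)^2,\qquad\frac{G_u((v-u)\Gamma_v)}{\varepsilon^2}\to-\gamma\Lambda\dot s.$$

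By (3.2), $N/\varepsilon^2\to\frac12\gamma\dot s^2$ on this curve.

Fix $(t,x)\in\mathcal C_u$, and define $\tau_\varepsilon$ like $\tau$ with $s_u+\Lambda\varepsilon$ in place of $s_u$. The path avoids $\mathcal E_v$ before $\tau_\varepsilon$. The strong Markov property therefore gives

$$N(t,x)=\mathbb E\big[e^{-r\tau_\varepsilon}N(t-\tau_\varepsilon,X_{\tau_\varepsilon})\big].$$

We have $\tau_\varepsilon\uparrow\tau$, and the exit point is the corner $(0,K)$ with probability zero. If the path exits off the exercise boundary, the integrand vanishes for small $\varepsilon$. Since $N/\varepsilon^2$ is bounded, dominated convergence yields $N/\varepsilon^2\to\frac12\Pi_u(\gamma\dot s^2)$ in $\mathcal C_u$. The same limit is trivial for $x<s_u(t)$. After applying $\mathcal O$, it holds in $\mathcal H$.

Let $\mathcal Q$ be the right-hand side of (3.6), which is a uniformly bounded bilinear map. We have shown that

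$$S(u+h)=S(u)+S'(u)h+\tfrac12\mathcal Q[h,h]+o(\|h\|^2).$$

Let $0<\delta<1$ and $\|k\|=\delta\|h\|$. Combining this expansion with (3.4) at $u+h$ gives

$$S'(u+h)k-S'(u)k-\mathcal Q[h,k]=O(\delta^2\|h\|^2)+o(\|h\|^2).$$

Divide by $\delta\|h\|^2$, let $h\to0$, and then let $\delta\to0$. This shows that $S'$ has derivative $\mathcal Q$. $\square$

**LEMMA 3.4.** *For $\varphi\in C_c^\infty((0,T])$ there are $h_n\in\mathcal U$ such that $\dot s_u[h_n]\to\varphi$ and $z_u[h_n]\to z$ uniformly, where $|z(t,x)|\le|\varphi(t)|$.*

*Proof.* Choose a smooth $\psi(x)\in[0,1]$ supported in $x<K$, with $\psi=1$ near $s(\operatorname{supp}\varphi)$. Put $z=-\varphi\psi Y_x$. In $\mathcal C_u$ we have $L_uY_x=u_x\Gamma+rY_x$. By Lemma 2.1, $h=L_uz/\Gamma$ therefore extends continuously to $\bar Q$. Moreover, $z=G_u(h\Gamma)$ and $\dot s_u[h]=\varphi$. Approximate $h$ uniformly by smooth functions, and use (3.3) and Proposition 3.2(ii). $\square$

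Given $d=(y_d,y_T)\in\mathcal H$, $\nu>0$, and $u_{\rm ref}\in\mathcal U$, the reduced least-squares functional is

$$j(u)=\tfrac12\|S(u)-d\|^2+\tfrac\nu2\|u-u_{\rm ref}\|^2,\qquad u\in U_0.$$

The regularization in [10, section 3] has $u_{\rm ref}=0$. The one in [10, section 7] takes this form after completing the square.

Define the adjoint state $p(u)\in V$ and a finite signed measure $\beta$ on $(0,T]$ by

$$\langle g,p(u)\rangle=(S(u)-d,\mathcal OG_ug),\qquad\int\varphi\,d\beta=(S(u)-d,\mathcal O\Pi_u\varphi).$$

The measure $\beta$ is the weak form of the flux $u\,p_x(t,s(t)+)\,dt$. Theorem 3.3 gives $j''(u)=H+B$, where

$$\begin{aligned}H[h,k]&=\nu(h,k)+(S'h,S'k)+\langle h\,z[k]_{xx}+k\,z[h]_{xx},\,p(u)\rangle,\\ B[h,k]&=\int\gamma\,\dot s[h]\,\dot s[k]\,d\beta.\end{aligned}\tag{3.7}$$

The operator $B$ is compact, because its form is continuous in the supremum norm. By Lemma 3.4, $B=0$ if and only if $\beta=0$.

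Since $\Pi_u1>0$ in the continuation region, $\beta\ne0$ whenever the residual $S(u)-d$ has one sign there and does not vanish identically there. For given $u$, the residuals with $\beta=0$ thus form a proper closed subspace of $\mathcal H$.

## 4. The discrete active-set-Newton solver

As in [10], we use implicit Euler steps and piecewise linear elements for the state and the adjoint state. The time step is $\Delta$, and $t_n=n\Delta$. The spatial mesh has $K$ as a node, and its width is at most a fixed multiple of $\Delta$. Integrals are evaluated exactly.

Let $V_\Delta\subset V$ be the resulting space of functions that are piecewise constant in time, with space-time nodal basis $\phi_i$. Put

$$b_\Delta(u;w,\phi)=\sum_n(w^n-w^{n-1},\phi^n)_{L^2(\Omega)}+a(u;w,\phi),\qquad w^0=0.$$

For small $\Delta$ the matrix of $b_\Delta$ is a nonsingular M-matrix. Indeed, it is block triangular, its diagonal blocks are positive definite, and its off-diagonal entries are nonpositive. So for every $u\in U_0$ there is a unique $y_\Delta(u)=\sum y_i\phi_i$ with

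$$y_i\ge0,\qquad\xi_i:=b_\Delta(u;y_\Delta,\phi_i)-\langle f(u),\phi_i\rangle\ge0,\qquad y_i\xi_i=0.$$

We set $\Gamma_\Delta=(y_\Delta+Y_0)_{xx}\in V^*$.

The volatility is discretized in finite-dimensional spaces $\mathcal U_\Delta\subset\mathcal U$ with $\operatorname{dist}(h,\mathcal U_\Delta)\to0$ for every $h\in\mathcal U$. Cubic Hermite elements in $x$ that are piecewise linear in $t$ are an example.

**4.1. Algorithm.** Without barrier terms, one full step of the method in [10, section 6.1] maps $(u,p)\in\mathcal U_\Delta\times V_\Delta$ to $(u^+,p^+)$ as follows.

(1) Compute $y=y_\Delta(u)$. Set $I=\{i:y_i>0\}$ and $V_I=\operatorname{span}\{\phi_i:i\in I\}$.

(2) Find $dy,p^+\in V_I$ and $du\in\mathcal U_\Delta$ such that, for all $\phi\in V_I$ and $h\in\mathcal U_\Delta$,

$$\begin{aligned}b_\Delta(u;dy,\phi)&=\langle du\,\Gamma_\Delta,\phi\rangle,\\ b_\Delta(u;\phi,p^+)&=(\mathcal O(y+dy)-d,\mathcal O\phi)+\langle du\,\phi_{xx},p\rangle,\\ 0&=\nu(u+du-u_{\rm ref},h)+\langle h\Gamma_\Delta,p^+\rangle+\langle h\,dy_{xx},p\rangle.\end{aligned}$$

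(3) Set $u^+=u+du$.

To eliminate $dy$ and $p^+$, let $G_\Delta g\in V_I$ solve $b_\Delta(u;G_\Delta g,\phi)=\langle g,\phi\rangle$ for all $\phi\in V_I$. The energy estimate of Lemma 2.2(i) holds for $G_\Delta$, independently of $I$, by the discrete Gronwall lemma. Put $z_\Delta[h]=G_\Delta(h\Gamma_\Delta)$. Define the discrete adjoint state $p_\Delta(u)\in V_I$ by

$$\langle g,p_\Delta(u)\rangle=(\mathcal Oy-d,\mathcal OG_\Delta g),\qquad g\in V^*.$$

Step (2) then reduces to

$$H_\Delta(u,p)[du,h]=-g_\Delta(u)h\qquad\forall h\in\mathcal U_\Delta,\tag{4.1}$$

where, for all $h,k\in\mathcal U$,

$$\begin{aligned}g_\Delta(u)h&=\nu(u-u_{\rm ref},h)+(\mathcal Oy-d,\mathcal Oz_\Delta[h]),\\ H_\Delta(u,p)[h,k]&=\nu(h,k)+(\mathcal Oz_\Delta[h],\mathcal Oz_\Delta[k])+\langle h\,z_\Delta[k]_{xx}+k\,z_\Delta[h]_{xx},p\rangle.\end{aligned}$$

Taking $\phi=G_\Delta g$ in the second equation of step (2) gives

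$$\|p^+-p_\Delta(u)\|_V\le C(1+\|p\|_V)\|du\|.\tag{4.2}$$

**4.2. Consistency.** The following rates are crude but sufficient.

**LEMMA 4.1.** *For small $\Delta$ and $u\in U_0$ the following hold.*

(i) *$\|y_\Delta(u)-y(u)\|_V+\|\mathcal Oy_\Delta(u)-S(u)\|\le C\Delta^{1/4}$.*

(ii) *If $\operatorname{dist}(u,\partial U_0)>\Delta^{1/8}$, then $\|\mathcal Oz_\Delta-S'(u)\|\le C\Delta^{1/8}$ and $\|g_\Delta(u)-j'(u)\|\le C(1+\|d\|)\Delta^{1/8}$.*

(iii) *Let $\mathcal K\subset Q$ be compact, and let a fixed neighborhood of $\mathcal K$ lie in $\mathcal E_u$. Then all functions in $V_I$ vanish on $\mathcal K$ outside a common set of measure $O(\Delta^{1/4})$, uniformly in such $u$.*

*Proof.* (i) We follow the usual argument for variational inequalities; cf. [12]. Let $\tilde y^n$ be the nodal interpolant of $y(t_n)$, and let $\eta^n=y(t_n)-\tilde y^n$. Since $K$ is a node,

$$\|\eta^n\|_{L^2}+\Delta\|\eta^n_x\|_{L^2}\le C\Delta^2t_n^{-1/4},\qquad\eta^0=0.$$

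For $|t-t_n|\le\Delta$ we have $\|y(t)-y(t_n)\|_\infty\le C\sqrt\Delta$. Integration by parts and $\int\Gamma\,dx\le1$ then give $\|y_x(t)-y_x(t_n)\|_{L^2}^2\le C\sqrt\Delta$. Thus $\|y-\tilde y\|_V\le C\Delta^{1/4}$ and $(\xi,\tilde y)=(\xi,\tilde y-y)\le C\sqrt\Delta$.

Test the discrete and continuous problems with $e=(y_\Delta-\tilde y)1_{\{t\le t_m\}}$. Complementarity yields

$$b_\Delta(u;e,e)\le\sum_n(\eta^n-\eta^{n-1},e^n)+a(u;y-\tilde y,e)+(\xi,\tilde y)\le C\Delta^{1/4}\|e\|_V+C\sqrt\Delta.$$

Gårding's inequality and the discrete Gronwall lemma prove (i).

(ii) For $w=y_\Delta(u+k)-y_\Delta(u)$ we have

$$b_\Delta(u;w,\phi_i)=\langle k\Gamma_\Delta(u+k),\phi_i\rangle+\xi_i(u+k)-\xi_i(u).$$

Testing with $w$ gives $\|w\|_V\le C\|k\|$. The difference of the multipliers is nonnegative on $I$, and $w_i\ge0$ off $I$. The M-matrix property therefore implies $w\ge z_\Delta[k]+G_\Delta(kw_{xx})$. Using both $k$ and $-k$, we obtain the pointwise inequalities

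$$\mathcal O\big(y_\Delta(u)-y_\Delta(u-k)\big)-R_-\le\mathcal Oz_\Delta[k]\le\mathcal O\big(y_\Delta(u+k)-y_\Delta(u)\big)+R_+,$$

with $\|R_\pm\|\le C\|k\|^2$. By (i) and (3.4), both outer expressions lie within $C(\|k\|^2+\Delta^{1/4})$ of $S'(u)k$. Take $\|k\|=\Delta^{1/8}$.

(iii) Choose a smooth $\psi\ge0$, compactly supported in the given neighborhood and equal to one near $\mathcal K$. Let $\psi_\Delta=\sum\psi_i\phi_i$ be its interpolant. For $i\notin I$ we have $b_\Delta(u;y_\Delta,\phi_i)\le0$. For $i\in I$ with $\psi_i\neq0$, this quantity equals $-rK\int_Q\phi_i$. Hence

$$rK\sum_{i\in I}\psi_i\int_Q\phi_i\le-b_\Delta(u;y_\Delta,\psi_\Delta)\le C_\psi\|y_\Delta-y\|_V.$$

In the last step we summed by parts in time and used $y=0$ near $\operatorname{supp}\psi$. Since $|\operatorname{supp}\phi_i|=2\int_Q\phi_i$, the claim follows from (i). $\square$

## 5. A lower bound on the number of iterations

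Let $u^*\in U_0$ satisfy $j'(u^*)=0$. Let $p^*=p(u^*)$, and let $H$, $B$, and $\beta$ be taken at $u^*$. We assume that $H$ is coercive and put

$$\|h\|_H^2=H[h,h],\qquad\mathcal T=-H^{-1}B,\qquad\omega_\Delta=\Delta^{1/8}+\operatorname{dist}(u^*,\mathcal U_\Delta).$$

Fix $M_0>1+\sup_{u,\Delta}\|p_\Delta(u)\|_V$ and let

$$\mathcal P_\delta=\{p\in V_\Delta:\|p\|_V\le M_0,\ \|p-p^*\|_{H^{-1}(Q)}\le\delta\}.$$

**THEOREM 5.1.** *Assume* (A), *$j'(u^*)=0$, and coercivity of $H$. For every $\eta>0$ there are $\delta,\rho,\Delta_0>0$ with the following property. If $\Delta<\Delta_0$, $u\in\mathcal U_\Delta$, $\|u-u^*\|_H\le\rho$, and $p\in\mathcal P_\delta$, then the step is well defined, $p_\Delta(u)$ and $p^+$ belong to $\mathcal P_\delta$, and*

$$\|u^+-u^*-\mathcal T(u-u^*)\|_H\le\eta\|u-u^*\|_H+C\omega_\Delta.\tag{5.1}$$

*Proof.* Let $\Delta_n\to0$, $u_n\to u^*$, and $p_n\rightharpoonup p^*$ in $V$. We first show that

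$$\|H_{\Delta_n}(u_n,p_n)-H\|\to0,\qquad p_{\Delta_n}(u_n)\rightharpoonup p^*\ \text{ in }V.\tag{5.2}$$

Let $h_n\rightharpoonup h$ in $\mathcal U$ and $z_n=z_{\Delta_n}[h_n]$. By Lemma 4.1, $\Gamma_{\Delta_n}\to\Gamma$ in $V^*$ and $\mathcal Oz_n\to\mathcal Oz[h]$. The $z_n$ are bounded in $V$, and

$$\tfrac12\|z_n(T)\|_{L^2}^2+a(u_n;z_n,z_n)\le b_{\Delta_n}(u_n;z_n,z_n)=\langle h_n\Gamma_{\Delta_n},z_n\rangle\to(h\Gamma,z[h]).$$

Proposition 3.2(iii) gives $z_n\to z[h]$ in $V$. By (2.1), $(H_{\Delta_n}-H)[h_n,k_n]\to0$ for all weakly convergent sequences $h_n,k_n$. This is the first limit in (5.2).

Let $\bar p$ be a weak accumulation point of $p_{\Delta_n}(u_n)$. Testing with $h\Gamma_{\Delta_n}$ gives

$$(h\Gamma,\bar p)=(S(u^*)-d,S'(u^*)h)=(h\Gamma,p^*)\qquad\forall h\in\mathcal U.$$

Since $\Gamma>0$ in $\mathcal C$, we get $\bar p=p^*$ there. On $\mathcal E$ we have $p^*=0$ by definition and $\bar p=0$ by Lemma 4.1(iii). This proves (5.2).

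The $H^{-1}(Q)$ norm metrizes weak convergence on bounded subsets of $V$. So, given a small $\eta'>0$, we can choose $\delta,\rho,\Delta_0$ such that $\|H_\Delta(u,p)-H\|\le\eta'$. Then (4.1) is uniquely solvable. With $e=u-u^*$, Theorem 3.3 and Lemma 4.1 give

$$g_\Delta(u)=(H+B)e+o(\|e\|)+O(\Delta^{1/8}).$$

Let $\pi$ be the $H$-orthogonal projection onto $\mathcal U_\Delta$. After decreasing $\rho$, we obtain

$$u^+-u^*=(1-\pi)e+\pi\mathcal Te+O(\eta'\|e\|+\Delta^{1/8}).$$

Now $(1-\pi)e=-(1-\pi)u^*$, and $\|(1-\pi)\mathcal T\|\to0$ because $\mathcal T$ is compact. This proves (5.1).

Finally, $\|du\|\le C(\rho+\Delta^{1/8})$. Keep $\delta$ fixed and decrease $\rho$ and $\Delta_0$. Then (5.2) and (4.2) give $p_\Delta(u),p^+\in\mathcal P_\delta$. $\square$

The operator $\mathcal T$ is compact and self-adjoint in the inner product $H$. Its norm $\varrho=\|\mathcal T\|_H$ is positive exactly when $\beta\ne0$. In that case let $\pi_1$ be its spectral projection for $\{\varrho,-\varrho\}$.

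**COROLLARY 5.2.** *In addition to the assumptions of Theorem 5.1, let $\beta\ne0$ and $0<\lambda<\min(\varrho,1)$. There are $\delta,\rho,C>0$ such that the following holds for small $\Delta$. Let $p_0\in\mathcal P_\delta$ and $u_0\in\mathcal U_\Delta$, and suppose that the errors $e_k=u_k-u^*$ start with*

$$C\omega_\Delta\le\|e_0\|_H\le\rho,\qquad\|(1-\pi_1)e_0\|_H<\|\pi_1e_0\|_H.$$

*As long as the iterates stay in the ball $\|e\|_H\le\rho$,*

$$\|e_k\|_H\ge\frac{\lambda^k}{\sqrt2}\|e_0\|_H\qquad\text{for all }\ k\le\frac{\log(\|e_0\|_H/(C\omega_\Delta))}{\log(1/\lambda)}.\tag{5.3}$$

*If $\varrho<1$, then for these $k$ the iterates do stay in the ball, and $u_{k+1}\ne u_k$. If $\varrho>1$, they eventually leave it.*

*Proof.* Let $\varrho_2<\varrho$ be the norm of $(1-\pi_1)\mathcal T$. Choose $\eta'>0$ with $2\eta'\le\varrho-\varrho_2$ and $\varrho-\eta'\ge\lambda$. If $\varrho\ne1$, require also $\eta'<|\varrho-1|$. Apply Theorem 5.1 with $\eta=\eta'/4$.

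Put $a_k=\|\pi_1e_k\|_H$ and $b_k=\|(1-\pi_1)e_k\|_H$. Suppose that $e_k$ is in the ball, that $b_k\le a_k$, and that $a_k$ exceeds a large multiple of $\omega_\Delta$. Then the right-hand side of (5.1) is at most $\eta'a_k$. Therefore

$$|a_{k+1}-\varrho a_k|\le\eta'a_k,\qquad b_{k+1}\le(\varrho_2+\eta')a_k\le a_{k+1},\qquad\|e_{k+1}\|_H\le(\varrho+\eta')\|e_k\|_H.$$

All claims follow by induction. $\square$

Thus, for $0<\varrho<1$, the exact linear rate above the discretization level is $\varrho$. If $u^*$ is approximated at an algebraic rate, termination from a fixed point of the cone, projected onto $\mathcal U_\Delta$, takes at least $c\log(1/\Delta)-C$ steps.

These hypotheses can be met with arbitrarily small residuals. Take any $u^*\in U_0$, for instance a Black–Scholes volatility, and any small residual $m$ with $\beta\ne0$. Put $d=S(u^*)-m$ and $u_{\rm ref}=u^*+\nu^{-1}S'(u^*)^*m$. Then $j'(u^*)=0$, both $H$ and $j''(u^*)$ are coercive, and $0<\varrho<1$.

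## 6. Prescribed dynamics and cycling

Fix $u^\circ\in U_0$, $t^\circ\in(0,T)$, and $\nu>0$. In this section $s$, $\gamma$, and $\dot s$ without a subscript refer to $u^\circ$. Define

$$\ell h=\dot s[h](t^\circ),\qquad H_0=\nu+S'(u^\circ)^*S'(u^\circ),\qquad\kappa=\ell H_0^{-1}\ell,\qquad\bar h=\kappa^{-1}H_0^{-1}\ell.$$

Lemma 3.4 gives $\ell\ne0$, so $\kappa>0$ and $\ell\bar h=1$. To first order, $\ell h$ is the displacement of the exercise boundary at time $t^\circ$.

Let $F\in C^\infty(\mathbb R)$ have a compactly supported second derivative and equal a constant $F_\infty$ near $+\infty$. Let $\mu\in C_c^\infty(0,T)$ be a probability density. For $\varepsilon>0$ we choose the data

$$\begin{gathered}m_\varepsilon(t,x)=\frac{\mu(t)}{\kappa\,\gamma(t)\,\varepsilon}\,F''\Big(\frac{x-s(t)}{\varepsilon}\Big),\qquad y_d=y(u^\circ)-m_\varepsilon,\qquad y_T=y(u^\circ)(T),\\ u_{\rm ref}=u^\circ+\varepsilon h_{\rm ref},\qquad h_{\rm ref}=\frac{F_\infty}{\nu\kappa}\,\ell.\end{gathered}\tag{6.1}$$

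Given a tolerance $\eta$, the parameters are always chosen in the following order. First $\operatorname{supp}\mu$ is taken sufficiently close to $t^\circ$. Then $\varepsilon$ is taken sufficiently small, which fixes the data. Finally $\Delta$ is any sufficiently small step size.

**LEMMA 6.1.** *Let $R,\eta>0$, and choose the parameters in this order. Then, for $u=u^\circ+\varepsilon h$ with $\|h\|\le R$,*

$$\big\|\varepsilon^{-1}j'(u)-H_0\big(h-F(\ell h)\bar h\big)\big\|\le\eta,\tag{6.2}$$

$$\big\|j''(u)-H_0+\kappa^{-1}F'(\ell h)\,\ell\otimes\ell\big\|\le\eta,\tag{6.3}$$

$$\|p_\Delta(u)\|_V\le\eta.\tag{6.4}$$

*Proof.* For fixed $\mu$, the following limits as $\varepsilon\to0$ are uniform in $\|h\|\le R$ and $\|k\|\le1$. First,

$$\varepsilon^{-1}j'(u)k=H_0[h,k]-\kappa^{-1}F_\infty\,\ell k+\varepsilon^{-1}(m_\varepsilon,z_u[k])+o(1).$$

By (3.3), Lemma 2.1(iii), and Proposition 3.2(ii),

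$$\varepsilon^{-1}z_u[k](t,s(t)+\varepsilon\zeta)\to-\gamma\,\dot s[k]\,(\zeta-\dot s[h])^+$$

for $t\in\operatorname{supp}\mu$ and bounded $\zeta$. Since $\int F''(\zeta)(\zeta-a)^+d\zeta=F(a)-F_\infty$, we get

$$\varepsilon^{-1}(m_\varepsilon,z_u[k])\to-\kappa^{-1}\int\mu\,\big(F(\dot s[h])-F_\infty\big)\,\dot s[k]\,dt.$$

By the Hölder bound in (3.3), replacing $\dot s$ by $\ell$ causes an arbitrarily small error when $\mu$ is concentrated near $t^\circ$. This proves (6.2).

Next, Theorem 3.3 gives

$$j''(u)[k,k]=H_0[k,k]+2\big(m_\varepsilon,G_u(k\,z_u[k]_{xx})\big)+\big(m_\varepsilon,\Pi_u(\gamma_u\dot s_u[k]^2)\big)+o(1).$$

The integrals $\int|m_\varepsilon(t,x)|\,dx$ are bounded, and $\operatorname{supp}m_\varepsilon$ lies within $O(\varepsilon)$ of $\mathcal E_u$. Hence $|(m_\varepsilon,w)|\le C\sqrt\varepsilon\|w\|_V$ whenever $w$ vanishes on $\mathcal E_u$, and the second term tends to zero. By Lemma 2.2(iii), the third term tends to

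$$\kappa^{-1}\int\mu\,\dot s[k]^2\int_{\dot s[h]}^\infty F''(\zeta)\,d\zeta\,dt=-\kappa^{-1}\int\mu\,F'(\dot s[h])\,\dot s[k]^2\,dt.$$

This proves (6.3).

For (6.4), choose $\Lambda$ with $|s_u-s|\le\Lambda\varepsilon$ and $\operatorname{supp}F''\subset[-\Lambda,\Lambda]$. Apply Lemma 4.1(iii) to

$$\mathcal K=\{t\in\operatorname{supp}\mu,\ -3\Lambda\varepsilon\le x-s(t)\le-2\Lambda\varepsilon\}.$$

Except for a set of times of measure at most $C_\varepsilon\Delta^{1/4}$, every $w\in V_I$ has a zero in the time slice of $\mathcal K$. Consequently,

$$|(m_\varepsilon,w)|\le(C\sqrt\varepsilon+C_\varepsilon\Delta^{1/8})\|w\|_V.$$

The rest of the residual, $\mathcal Oy_\Delta(u)-S(u^\circ)$, is $O(\varepsilon+\Delta^{1/4})$. Take $w=G_\Delta g$ in the definition of $p_\Delta(u)$. $\square$

**THEOREM 6.2.** *Assume* (A), *and let $F$ be as above and $R>0$. There is $C_1$ such that, for every small $\eta>0$, the data* (6.1) *can be chosen with the following property on all sufficiently fine meshes. If $u=u^\circ+\varepsilon h\in\mathcal U_\Delta$, $\|h\|\le R$, and $\|p\|_V\le2\eta$, then $H_\Delta(u,p)\ge\nu/2$, and $u^+=u^\circ+\varepsilon h^+$ satisfies*

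$$\|h^+-F(\ell h)\bar h\|\le C_1\eta,\qquad|\ell h^+-F(\ell h)|\le C_1\eta,\qquad\|p^+\|_V\le2\eta.\tag{6.5}$$

*Proof.* By Lemma 4.1(ii) and (2.1),

$$\|H_\Delta(u,p)-H_0\|\le C(\eta+\varepsilon R+\Delta^{1/8})\le C'\eta,\tag{6.6}$$

where the constants do not depend on the data. Let $\pi$ be the $H_0$-orthogonal projection onto $\mathcal U_\Delta$. From (4.1), (6.2), and Lemma 4.1(ii),

$$h^+=(1-\pi)h+F(\ell h)\,\pi\bar h+O(\eta)+O_\varepsilon(\Delta^{1/8}).$$

As $\Delta\to0$, we have $(1-\pi)h=-\varepsilon^{-1}(1-\pi)u^\circ\to0$ and $\pi\bar h\to\bar h$. This gives the first two estimates. The third follows from (6.4), (4.2), and $\|du\|=O(\varepsilon)$. $\square$

Every continuous map of a compact interval is a uniform limit of such functions $F$. So the scaled boundary positions $\ell h_k$ can be made to follow any such map, with an arbitrarily small error per step. We now choose a map with a repelling fixed point and an attracting cycle.

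**THEOREM 6.3.** *Assume* (A), *and let $u^\circ\in U_0$ and $\nu>0$. There are continuous data $y_d,y_T$, a reference $u_{\rm ref}$, and a closed ball $\mathfrak B\subset U_0$ about $u^\circ$, all independent of the mesh, with the following properties.*

(i) *The functional $j$ has a unique minimizer $u^*$ over $U_0$. It lies in the interior of $\mathfrak B$, and $j''\ge\nu/2$ on $\mathfrak B$.*

(ii) *There are disjoint closed balls $\mathfrak B_\pm\subset\mathfrak B\setminus\{u^*\}$, a nonempty open truncated cone $\mathfrak K$ with vertex $u^*$, and $C,\Delta_0>0$ such that the following holds for every $\Delta<\Delta_0$. Let*

$$u_0\in\mathfrak K\cap\mathcal U_\Delta,\qquad\|u_0-u^*\|\ge C\omega_\Delta,\qquad p_0\in\{0,p_\Delta(u_0)\}.$$

*Then all iterates are well defined and lie in $\mathfrak B$, with $H_\Delta(u_k,p_k)\ge\nu/2$. From some index on, they alternate between $\mathfrak B_+$ and $\mathfrak B_-$.*

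(iii) *The same conclusion holds if $p_0=0$ and $u_0$ is the orthogonal projection of $u_{\rm ref}$ onto $\mathcal U_\Delta$.*

(iv) *The terminal data are exact, and $\|y_d-y(u^\circ)\|_{L^1(Q)}\le C/\kappa$ with $C$ independent of $\nu$. This bound tends to zero as $\nu\to0$.*

*Proof.* Mollify $a\mapsto-1+2(-a)^+$ with an even kernel to obtain a convex nonincreasing $F$ with

$$F(a)=-1-2a\quad(a\le-\tfrac18),\qquad F(a)=-1\quad(a\ge\tfrac18).$$

It has the fixed point $-\frac13$ and the cycle $\{-1,1\}$. We use the data (6.1), first fixing $R$ large and then $\eta$ small. Constants in $O(\eta)$ are independent of $\mu$, $\varepsilon$, and $\Delta$. Let $\mathfrak B$ have radius $R\varepsilon$.

(i) Since $F'\le0$, (6.3) gives $j''\ge\nu/2$ on $\mathfrak B$. We have $m_\varepsilon\ge0$ and $y(u)\ge0$. Moreover,

$$\varepsilon^{-2}(m_\varepsilon,y(u^\circ))\to\frac1{2\kappa}\int F''(\zeta)(\zeta^+)^2d\zeta<\frac1\kappa.$$

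Thus, for all $u\in U_0$,

$$j(u)-j(u^\circ)\ge\tfrac\nu2\|u-u_{\rm ref}\|^2-\varepsilon^2\big(\tfrac\nu2\|h_{\rm ref}\|^2+\kappa^{-1}\big).$$

For large $R$ the set $\{j\le j(u^\circ)\}$ therefore lies in the interior of $\mathfrak B$. Strong convexity on $\mathfrak B$ proves (i).

Write $u^*=u^\circ+\varepsilon h^*$. Applying (6.2) at $h=-\bar h/3$ and using strong convexity, we find $h^*=-\bar h/3+O(\eta)$.

(ii) Write $u_k=u^\circ+\varepsilon h_k$, $a_k=\ell h_k$, and $e_k=h_k-h^*$. Take $C_1\eta\le\frac1{24}$ and define

$$\mathfrak K=\big\{u^*+\varepsilon e:\ \|e\|<2\|\bar h\|\,|\ell e|,\ |\ell e|<\tfrac1{10}\big\}.$$

The starting values $h_0$ in (ii) and (iii) are bounded independently of $R$. By (6.5), so is $h_1$. For $k\ge1$, (6.5) gives inductively $a_k\ge-\frac{25}{24}$ and hence $|F(a_k)|\le\frac{13}{12}$. So, for large $R$, Theorem 6.2 applies at every step.

We first show that the iterates leave $\mathfrak K$. If $u_k\in\mathfrak K$, then $F'(\ell h)=-2$ along the segment from $h^*$ to $h_k$. Integrating (6.3) along it gives

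$$\varepsilon^{-1}j'(u_k)=H_0\big(e_k+2(\ell e_k)\bar h\big)+O(\eta\|e_k\|).$$

As in the proof of Theorem 6.2, (4.1) and (6.6) yield

$$\|e_{k+1}+2(\ell e_k)\bar h\|\le O(\eta)\|e_k\|+C_\varepsilon\omega_\Delta.$$

Suppose that $\eta$ is small and that $|\ell e_k|$ exceeds a large multiple of $\omega_\Delta$, as it does for $k=0$. Then

$$|\ell e_{k+1}|\ge\tfrac32|\ell e_k|,\qquad\|e_{k+1}\|\le\tfrac52\|\bar h\|\,|\ell e_k|<2\|\bar h\|\,|\ell e_{k+1}|.$$

After finitely many steps, $|\ell e_k|\ge\frac1{10}$. At that index $\vartheta_k:=|a_k+\frac13|\ge\frac1{12}$.

From then on, (6.5) and the monotonicity of $F$ show that $a_k+\frac13$ alternates in sign and that

$$\vartheta_{k+1}\ge2\min(\vartheta_k,\tfrac5{24})-\tfrac1{24}.$$

After three more steps, $\vartheta_k\ge\frac38$ permanently. Hence some $a_k$ is at most $-\frac13-\frac38$, and the next one exceeds $\frac18$.

Whenever $a_k\ge\frac18$, (6.5) gives $h_{k+1}=-\bar h+O(\eta)$ and then $h_{k+2}=\bar h+O(\eta)$. In particular, $a_{k+2}\ge\frac18$ again. The claim follows with $\mathfrak B_\pm$ the balls of radius $\varepsilon\|\bar h\|/4$ about $u^\circ\pm\varepsilon\bar h$.

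(iii) Since $\kappa\le\|\ell\|^2/\nu$, we have $\ell h_{\rm ref}=-\|\ell\|^2/(\nu\kappa)\le-1$. So $\vartheta_0\ge\frac1{12}$ on fine meshes, and the last two paragraphs apply.

(iv) We have $\|m_\varepsilon\|_{L^1}\le2\sup u^\circ/(rK\kappa)$ and

$$\kappa=\sup_{h\ne0}\frac{(\ell h)^2}{\nu\|h\|^2+\|S'(u^\circ)h\|^2}.$$

Apply Lemma 3.4 with $0\le\varphi\le1$, $\varphi(t^\circ)=1$, and short support. It provides $h$ with $\ell h$ close to one and $\|S'(u^\circ)h\|$ arbitrarily small. Hence $\kappa\to\infty$ as $\nu\to0$. $\square$

Since $\omega_\Delta\to0$, part (ii) provides starting points that tend to $u^*$ as the mesh is refined. The size of the resulting oscillation does not depend on the mesh. Therefore no neighborhood of $u^*$ is a region of convergence for all fine meshes. Part (iii) corresponds to the initialization used in [10, section 7].

## 7. Extensions and limitations

**7.1. The missing term.** The term $B$ is the only obstruction in Theorem 5.1. Suppose that $j''(u^*)$ is coercive, and replace $H_\Delta$ by $H_\Delta+B$ in (4.1). The same proof, with $j''(u^*)$ in place of $H$, gives (5.1) with $\mathcal T=0$. The corrected step is thus superlinear down to the level $\omega_\Delta$. Since $B$ is evaluated at the unknown solution, this identifies the cause of the failure but is not yet an algorithm.

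**7.2. Scope.** Our results concern $r>0$ and the full-step iteration without barrier terms. They do not contradict the computations in [10], whose model has $r=0$. We make no claim of cycling for a method safeguarded by a line search. The lower bound of section 5 holds for suitable residuals that are arbitrarily small in $L^2$. The residual in section 6 is concentrated near the exercise boundary. It is small in $L^1$ when $\nu$ is small, but its $L^2$ norm is of order $\varepsilon^{-1/2}$. We have not proved that permanent oscillation occurs for residuals that are small in $L^2$.
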